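# SHARP CLUSTER-SIZE THRESHOLDS FOR SELECTING AND ESTIMATING RANDOM EFFECTS UNDER UNKNOWN SUBJECT-SPECIFIC ERROR VARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many measurements per subject can replace knowledge of subject-specific error variances in a linear mixed model. The model has $q$ covariates, each with a fixed effect and a possible random effect. Random effects and errors have bounded kurtosis, and the errors are independent with bounded standardized densities. Neither normality nor symmetry is assumed. The benchmark is the normal-theory accuracy for one coefficient when the error variances are known and the other random effects are unrestricted. For estimation, a bounded number of the most precise subjects is left out of the benchmark. For a common design in general position, the benchmark is attainable up to a constant, uniformly over all error variances, exactly when the cluster size is at least $2q+5$ for estimating a fixed effect, $2q+6$ for selecting random effects, and $2q+9$ for estimating a variance component. For a random intercept the thresholds are 7, 8 and 11, even if errors are identically distributed within subjects. Weighted moment procedures attain the thresholds in finite samples. With normal errors, both estimation thresholds fall by exactly $q$.

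**Key words and phrases:** Heteroscedasticity, incidental parameters, linear mixed model, minimax lower bound, variance component selection.

## 1. Introduction

Repeated measurements are seldom equally precise in all subjects. Patients differ in their day-to-day variability, and laboratories differ in their instruments. With $m$ subjects and $n$ measurements on each, a linear mixed model (Laird and Ware (1982)) that allows for this is

$$Y_i=Z_i(\beta+\gamma_i)+\omega_i\varepsilon_i,\qquad i=1,\ldots,m. \tag{1.1}$$

Here $Z_i$ is a nonrandom $n\times q$ matrix of rank $q$, and $\beta$ contains the fixed effects. The random effects $\gamma_i$ have mean zero and covariance matrix $\Sigma=[\sigma_{ll'}]$. The error scales $\omega_i>0$ are unknown and arbitrary. Selecting random effects means finding the $l$ for which $\sigma_{ll}>0$.

If the $\omega_i$ were known, we would give more weight to precise subjects, and the gain over equal weights could be arbitrarily large. In practice each $\omega_i$ must be judged from a few residuals, and some noisy subjects look precise by chance. With skewed errors, estimated weights also cause bias. It is therefore unclear whether any bounded $n$ recovers the known-variance accuracy.

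Random effects selection has been studied through Bayesian and penalized methods (Chen and Dunson (2003); Bondell, Krishna, and Ghosh (2010); Fan and Li (2012); Peng and Lu (2012)). Our starting point is Ahn, Zhang, and Lu (2012), who dispensed with normality by fitting products of distinct residuals from the same subject. Chen, Wang, and Yu (2026) study moment-based selection with several responses. Ahn, Zhang, and Lu assume a common error variance, but the expectations of their cross-products do not involve it. The same moment equations therefore hold in (1.1), and the difficulty lies in weighting them.

Estimated weights go back to Cochran (1937) and Neyman and Scott (1948); see also Bickel and Klaassen (1986). Carroll and Cline (1988) showed that regression weighted by inverse sample variances needs six normal replicates for the usual rate, and is generally inconsistent under asymmetry. Rao, Kaplan, and Cochran (1981) compared variance component estimators under unequal error variances. Related tests appear in Akritas and Papadatos (2004), Pesaran and Yamagata (2008), and Kulinskaya et al. (2021).

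The closest guarantees that are uniform over all variances concern a common Gaussian mean, without random effects. Chierichetti et al. (2014) attained the known-variance rate, with the most precise unit omitted, in dimension of order $\log m$. Compton and Valiant (2024) did so in dimension two, up to logarithmic factors. Han, Shetty, and Shkrob (2026) give an empirical Bayes treatment of dimension one.

We answer the question for selection and for estimation, assuming only bounded kurtosis, independence, and bounded standardized error densities. For a common design in general position, the smallest cluster sizes at which the benchmark of Section 2 is uniformly attainable are as follows.

| Task | General $q$ | Random intercept |
|---|---|---|
| Estimate a fixed effect | $2q+5$ | 7 |
| Select random effects | $2q+6$ | 8 |
| Estimate a variance component | $2q+9$ | 11 |

The upper bounds have no logarithmic factors, and the lower bounds apply to every procedure. Behind the lower bounds is the fact that independent errors with mean zero can imitate most of the signal that a random effect leaves in precise subjects.

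Section 2 gives the conditions, the benchmark and the weights. Section 3 treats random effects and Section 4 treats fixed effects. Section 5 covers normal errors and examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Benchmark and Moment-based Weights

Fix $\kappa\ge4$. We use three conditions.

**(C1)** The $\gamma_i$ are iid, independent of the errors, and $E\gamma_{il}^4\le\kappa\sigma_{ll}^2$ for each $l$.

**(C2)** The $\varepsilon_{ij}$ are independent. Each has mean zero, fourth moment at most $\kappa$, and a density bounded by $\kappa$. Their laws may depend on $i$ and $j$.

**(C3)** Each $Z_i$ splits into a first block of $q$ rows and a second block of $n-q$ rows. Each block $\tilde Z$ has rank $q$ and satisfies $[(\tilde Z^T\tilde Z)^{-1}]_{ll}\le\kappa[(Z_i^TZ_i)^{-1}]_{ll}$ for all $l$.

A design $Z$ is in *general position* if its square submatrices of orders $q$ and $q-1$ are nonsingular. Examples are the random intercept design $Z=1_n$ and polynomial growth curves at distinct positive times. If all $Z_i$ equal such a $Z$ and $n\ge2q$, then (C3) holds for large enough $\kappa$.

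Fix a coordinate $l$ and write

$$\mu=\beta_l,\quad a=\sigma_{ll},\quad \theta_i=\mu+\gamma_{il},\quad h_i^2=[(Z_i^TZ_i)^{-1}]_{ll},\quad s_i=h_i\omega_i,\quad v_i=a+s_i^2 .$$

Define

$$I_k=\sum_{i=1}^m v_i^{-k},\qquad k=1,2,$$

and let $I_k^{(K)}$ be this sum without its $K$ largest terms. These quantities are our benchmark, for the following reason.

**Proposition 1** (Known Variances). *Suppose the errors are standard normal, the $\omega_i$ are known, and the other random effects are independent normal variables with sufficiently large variance.*

(a) *Changing the law of $\theta_i$ from $N(\mu,a)$ to $N(\mu+I_1^{-1/2}/2,\,a)$, or to $N(\mu,\,a+I_2^{-1/2}/2)$, changes the law of the data by at most $1/3$ in total variation.*

(b) *For $a>0$, changing $\theta_i\equiv\mu$ to a certain law with variance $a$ that obeys* (C1) *changes the law of the data by at most $CaI_2^{1/2}$, where $C$ is an absolute constant.*

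Thus the target errors are $I_1^{-1/2}$ for $\mu$ and $I_2^{-1/2}$ for $a$, and the target for selection is to find every effect for which $a^2I_2$ is large. Removing $K$ terms changes $I_k$ by at most a factor of two, unless those $K$ subjects carry most of the information.

Let $b_i$ and $b_i'$ be the least squares estimates of $\theta_i$ from the first and second blocks. Let $R_i$ be $h_i^2$ times the residual sum of squares in the second block, which has $\nu=n-2q$ degrees of freedom. Then

$$b_i=\theta_i+e_i,\qquad b_i'=\theta_i+e_i',$$

where $\theta_i$, $e_i$ and $(e_i',R_i)$ are independent. Although $e_i'$ and $R_i$ may be dependent,

$$E(b_i\mid e_i',R_i)=\mu,\qquad E\{(b_i-\mu)(b_i'-\mu)\mid e_i',R_i\}=a. \tag{2.1}$$

Weights based on $R_i$ therefore cause no bias. Products of estimates from disjoint data are also used by Kline, Saggio, and Sølvsten (2020).

**Lemma 1.** *Assume* (C2), (C3) *and $\nu\ge1$. Then $P(R_i\le xs_i^2)\le Cx^{\nu/2}$ for $x>0$. For $t,r>0$,*

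$$E\{(s_i^2+e_i'^2)(t+R_i)^{-r}\}\le Cs_i^2(t+s_i^2)^{-r}\quad\text{if }2r<\nu,$$

$$\sup_xE\{t+R_i+(e_i'-x)^2\}^{-r}\le C(t+s_i^2)^{-r}\quad\text{if }2r<\nu+1.$$

*The constants depend only on $n$, $\kappa$ and $r$.*

We use the weights $w_{ik}(t)=(t+R_i)^{-k}$. The offset $t$ stands in for the unknown $a$. To choose it, assign the subjects to sets $F_1$ and $F_2$ by fair coin tosses. Given constants $K_1$ and $C_1$, let $R_*$ be the $K_1$th smallest $R_i$ in $F_1$. Let $\hat t_k$ be the smallest $t\ge R_*$ such that

$$\min_u\sum_{i\in F_1}w_{ik}(t)^2(b_i-u)^{2k}\le C_1\sum_{i\in F_1}w_{ik}(t). \tag{2.2}$$

The inequality holds for all large $t$. Put $\hat w_{ik}=w_{ik}(\hat t_k)$ and

$$\hat\mu=\frac{\sum_{F_2}\hat w_{i1}b_i}{\sum_{F_2}\hat w_{i1}}. \tag{2.3}$$

Estimates are set to zero if $|F_1|<K_1$ or $F_2$ is empty.

For the analysis, number the subjects so that $s_1\le\cdots\le s_m$, and let

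$$J_k(t)=\sum_{i=1}^m(t+s_i^2)^{-k},\qquad V_k(t)=\sum_{i=1}^mv_i^k(t+s_i^2)^{-2k}.$$

**Lemma 2.** *Assume* (C1)–(C3) *and $\nu>4k$. For each $\alpha>0$ there are constants $K_1,C_1,K,C_0,c,C$, depending only on $(n,\kappa,\alpha)$, with the following property. If $m>K$ and $t_0=a+C_0s_K^2$, then with probability at least $1-\alpha$,*

$$\hat t_k\le t_0,\qquad V_k(\hat t_k)\le CJ_k(\hat t_k),\qquad \sum_{F_2}\hat w_{ik}\ge cJ_k(\hat t_k).$$

## 3. Random Effects Estimation and Selection

A *configuration* is a choice of $\beta$, the scales $\omega_i$, and laws satisfying (C1) and (C2). In each negative result of Sections 3 and 4, the errors can be taken iid within each subject when $Z=1_n$.

### 3.1. Weighted cross-product estimator

The second identity in (2.1) suggests

$$\hat a=\frac{\sum_{F_2}\hat w_{i2}(b_i-\hat\mu)(b_i'-\hat\mu)}{\sum_{F_2}\hat w_{i2}}. \tag{3.1}$$

Taking its positive part can only reduce the error.

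**Theorem 1** (Variance Components).

(a) *Assume* (C3) *and $n\ge2q+9$. For each $\alpha>0$ there are $C$, $K$ and tuning constants, depending only on $(n,\kappa,\alpha)$, such that for every $m>K$ and every configuration,*

$$P\{|\hat a-a|>C(I_2^{(K)})^{-1/2}\}\le\alpha. \tag{3.2}$$

(b) *Let all $Z_i$ equal a design in general position with $n\le2q+8$. For any $C$ and $K$, all large $m$, and any estimator of $a$, the probability in* (3.2) *exceeds $1/4$ for some configuration.*

The count has a simple reading. Each block spends $q$ observations on the subject's coefficients. The squared weight behaves like $R_i^{-4}$, and nine further observations make its mean finite.

### 3.2. Selection by multiscale thresholding

A test needs to be centered only when $a=0$. This lets us truncate the second factor of the cross-product, which saves three observations.

Let $\Psi(x)=x$ for $|x|\le1$, and $\Psi(x)=\operatorname{sgn}(x)(2-|x|)_+$ otherwise. Given constants $B\ge1$ and $K_2$, proceed as follows for each $l$.

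*Step 1 (center).* Split the subjects into $F_1$ and $F_2$ by fair coins. Apply (2.3) to $F_1$ alone, using a further split, and call the result $u$.

*Step 2 (form cross-products).* For $t\in\{2^j:j\in\mathbb Z\}$, put $\rho_i=(t+R_i)^{1/2}$ and

$$W_i=\frac{B}{\rho_i^3}\Psi\Big(\frac{b_i'-u}{B\rho_i}\Big),\qquad T(t)=t\sum_{F_2}(b_i-u)W_i,\qquad \hat N(t)=\sum_{F_2}\frac{t^2}{\rho_i^4}.$$

*Step 3 (threshold).* Put $l$ in $\hat S$ if, for some such $t$, $\hat N(t)\ge K_2$ and $T(t)>\hat N(t)^{3/4}$.

Write $I_{2,l}$ for the value of $I_2$ at coordinate $l$.

**Theorem 2** (Selection).

(a) *Assume* (C3) *and $n\ge2q+6$. For each $\alpha>0$ there are $K$ and tuning constants, depending only on $(n,\kappa,\alpha)$, such that for every $m$ and every configuration, with probability at least $1-\alpha$,*

$$\{l:\sigma_{ll}^2I_{2,l}\ge K\}\subset\hat S\subset\{l:\sigma_{ll}>0\}. \tag{3.3}$$

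(b) *Let all $Z_i$ equal a design in general position with $n\le2q+5$. For any $K$ and all large $m$, every selection rule violates* (3.3) *with probability greater than $1/4$ for some configuration.*

### 3.3. Tuning

The tuning constants depend on neither $m$, $\Sigma$, nor the $\omega_i$. All scales are chosen from the data, and the theorems cover those choices. No rate condition on a data-driven penalty remains to be verified, as it does for the BIC rule of Ahn, Zhang, and Lu (2012). Only finitely many scales matter in Step 3, because $\hat N(t)\to0$ as $t\to0$ and $T(t)\to0$ as $t\to\infty$.

## 4. Fixed Effects Estimation

A main reason to model the covariance structure is to estimate $\beta$ more accurately. The estimator (2.3) is a feasible weighted least squares estimator that remains valid under skewed errors.

**Theorem 3** (Fixed Effects).

(a) *Assume* (C3) *and $n\ge2q+5$. For each $\alpha>0$ there are $C$, $K$ and tuning constants, depending only on $(n,\kappa,\alpha)$, such that for every $m>K$ and every configuration,*

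$$P\{|\hat\mu-\mu|>C(I_1^{(K)})^{-1/2}\}\le\alpha. \tag{4.1}$$

(b) *Let all $Z_i$ equal a design in general position with $n\le2q+4$. For any $C$ and $K$, all large $m$, and any estimator of $\mu$, the probability in* (4.1) *exceeds $1/4$ for some configuration.*

## 5. Normal Errors and Examples

### 5.1. Normal errors

With normal errors the subject's estimate is independent of its residuals, so its rows need not be split.

**Theorem 4** (Normal Errors). *Replace* (C2) *by the assumption that the $\varepsilon_{ij}$ are iid standard normal, keep* (C1), *and drop* (C3). *The bound* (4.1) *is attainable if $n\ge q+5$, and* (3.2) *is attainable if $n\ge q+9$. For smaller $n$, the conclusions of Theorems* 3(b) *and* 1(b), *respectively, hold for every common design of rank $q$.*

For designs in general position, giving up normality of the errors thus costs exactly $q$ measurements per subject in both estimation problems.

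### 5.2. Examples

Take a random intercept with $\mu$ known, $a=0$ and $\operatorname{var}(\varepsilon_{ij})=1$. The equally weighted mean of the within-subject cross-products has variance $2\sum_i\omega_i^4/\{m^2n(n-1)\}$. If half of the subjects have $\omega_i=1$ and half have $\omega_i=\Omega\ge1$, its standard deviation is of order $\Omega^2m^{-1/2}$.

With eleven measurements, (3.1) has error of order $m^{-1/2}$ for every $\Omega$, without knowing $\mu$ or which subjects are precise. With eight, the rule of Section 3.2 detects a variance component of order $m^{-1/2}$.

For a random intercept and slope observed at distinct positive times, the three thresholds are 9, 10 and 13.

## 6. Discussion

A bounded number of measurements can replace knowledge of all the error variances. Selecting a random effect takes three fewer measurements than estimating its variance.

The results have limitations. The constants are not optimized and require a bound on $\kappa$, and we report no simulations. Model (1.1) excludes covariates that have only a between-subject fixed effect.

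The negative results are worst-case statements. They let the other random effects be large and, for designs other than $1_n$, they let the error law vary between occasions. Restricting either feature might lower the thresholds. We have not determined the exact size of the loss below the thresholds.

## Appendix

In the upper bounds, constants depend only on $(n,\kappa,\alpha)$, and $\lesssim$ hides such constants. "With high probability" means that the failure probability can be made any prescribed fraction of $\alpha$ by the choice of constants.

We use the following reduction in all lower bounds. Let $\mathcal N_i$ be the span of the columns of $Z_i$ other than the $l$th, and let $\Pi_i$ project onto $\mathcal N_i^\perp$. Give the other random effects independent normal laws, and let their variance tend to infinity with $m$ fixed. A fixed shift of such a law changes it by $o(1)$ in total variation. By dominated convergence, the components of the $Y_i$ in $\mathcal N_i$ are then within $o(1)$ of independent noise whose law is free of the hypothesis. So it suffices to bound distances between the laws of the $\Pi_iY_i$.

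**Proof of Proposition 1.** The projected data are equivalent to $\theta_i$ plus $N(0,s_i^2)$ noise. Shifting $\mu$ by $\delta$ gives Kullback–Leibler divergence $\delta^2I_1/2$, and increasing $a$ by $\delta$ gives at most $\delta^2I_2/4$. Pinsker's inequality yields (a).

For (b), let $\theta_i-\mu$ equal $0$ and $\pm(2a)^{1/2}$ with probabilities $1/2,1/4,1/4$. The null and alternative densities of subject $i$ satisfy $p_1\ge p_0/2$ and $\chi^2(p_1\|p_0)=\{\cosh(2a/s_i^2)-1\}/4$. Hence

$$\chi^2(p_0\|p_1)\le\min\{1,2\chi^2(p_1\|p_0)\}\le Ca^2/v_i^2 .$$

This also bounds the Kullback–Leibler divergence. Sum over $i$ and apply Pinsker's inequality. ∎

**Proof of Lemma 1.** Let $\varepsilon$ hold the errors in the second block. Suppose a matrix $U$ has $d$ columns and Gram determinant $D\in(0,1]$. By the Cauchy–Binet formula, some $d\times d$ minor is at least $cD^{1/2}$ in absolute value. Conditioning on the errors outside that minor shows that $U^T\varepsilon$ has density at most $CD^{-1/2}$. Consequently, for every $y$,

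$$P(|U^T\varepsilon-y|^2\le x)\lesssim D^{-1/2}x^{d/2},\qquad E|U^T\varepsilon-y|^{-2r}\lesssim D^{-1/2}\quad(2r<d). \tag{A.1}$$

Now $R_i=s_i^2|U^T\varepsilon|^2$ and $e_i'=s_i'f^T\varepsilon$, where $(U,f)$ has $\nu+1$ orthonormal columns and $s_i\le s_i'\le\kappa^{1/2}s_i$. Also,

$$(t+s_i^2x)^{-r}\le(t+s_i^2)^{-r}\max(1,x^{-r}).$$

Applying (A.1) to $U$ and to $(U,f)$ gives every claim except the one involving $e_i'^2$.

For that claim, use $e_i'^2\lesssim s_i^2\sum_jf_j^2\varepsilon_j^2$. Deleting row $j$ of $U$ leaves a Gram determinant of at least $f_j^2$. Conditioning on $\varepsilon_j$ and applying (A.1) gives $E(f_j^2\varepsilon_j^2|U^T\varepsilon|^{-2r})\lesssim|f_j|\le1$. ∎

The next lemma provides uniformity in $t$.

**Lemma A.1.** *Each of the following holds with high probability, simultaneously for all sequences $c_1\ge\cdots\ge c_m\ge0$.*

(a) *If the $\xi_i$ are independent indicators with $E\xi_i\ge p>0$, then $\sum_ic_i\xi_i\ge(p/2)\sum_{i>K_0}c_i$ for a constant $K_0$.*

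(b) *If the $\zeta_i\ge0$ are independent with $P(\zeta_i>x)\le Cx^{-3/2}$, then $\sum_ic_i\zeta_i\lesssim\sum_ic_i$.*

**Proof.** Each such sequence is a nonnegative combination of indicators of $\{1,\ldots,j\}$, so it suffices to treat these. For (a), sum Hoeffding's bound over $j>K_0$. For (b), couple the $\zeta_i$ below an iid integrable sequence. The supremum of its running averages is finite by the strong law. ∎

**Proof of Lemma 2.** By (C2), the error variances lie between two positive constants. Thus $b_i-\mu$ has mean zero, variance of order $v_i$, and fourth moment $O(v_i^2)$. Hence $E(b_i-\mu)_\pm\gtrsim v_i^{1/2}$, and the Paley–Zygmund inequality gives $P\{\pm(b_i-\mu)\ge cv_i^{1/2}\}\ge c$.

Choose $C_0\ge1$ with $P(R_i\le C_0s_i^2)\ge1/2$. Since $b_i$ and $R_i$ are independent, the indicators

$$\xi_i^\pm=1\{i\in F_1,\ R_i\le C_0s_i^2,\ \pm(b_i-\mu)\ge cv_i^{1/2}\},\qquad \xi_i'=1\{i\in F_2,\ R_i\le C_0s_i^2\}$$

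have means at least some $p>0$. Apply Lemma A.1(a) to these three sequences. Apply Lemma A.1(b) to $\zeta_i=\max(1,s_i^2/R_i)^k$, as Lemma 1 permits.

Let $\tau$ solve $\sum_i\{\tau/(\tau+s_i^2)\}^{2k}=2K_0$. By Lemma 1, the expected number of $R_i\le\tau$ is $O(K_0)$. So $R_*>\tau$ with high probability if $K_1\ge K_0$ is large. Take $K=\lceil K_0+2K_1/p\rceil$, so that $m>K$ ensures that $\tau$ exists. At least $K_1$ of $\xi_1^+,\ldots,\xi_K^+$ equal one, and therefore

$$\tau<R_*\le t_0 .$$

For $t\ge\tau$, consider $c_i=(t+s_i^2)^{-k}$ and, if $t\le a$, also $c_i=v_i^k(t+s_i^2)^{-2k}$. Both sequences are nonincreasing and satisfy $c_i/c_1\ge\{t/(t+s_i^2)\}^{2k}$. Thus $\sum_ic_i\ge2K_0c_1$, and deleting the first $K_0$ terms loses at most half of the sum. Lemma A.1 now gives

$$cJ_k(t)\le\sum_{F}w_{ik}(t)\le CJ_k(t)\qquad(F=F_1,F_2;\ t\ge\tau), \tag{A.2}$$

$$\min_u\sum_{F_1}w_{ik}(t)^2(b_i-u)^{2k}\ge cV_k(t)\qquad(\tau\le t\le a). \tag{A.3}$$

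In (A.3) we used $\xi_i^+$ for $u\le\mu$ and $\xi_i^-$ for $u>\mu$.

At $t=t_0$ and $u=\mu$, the sum on the left of (2.2) has mean $O\{V_k(t_0)\}$ by Lemma 1. Moreover $V_k(t)\le J_k(t)$ whenever $t\ge a$. By Markov's inequality and (A.2), the inequality (2.2) holds at $t_0$ with high probability if $C_1$ is large. Hence $\hat t_k\le t_0$.

If $\hat t_k\le a$, then (A.3), (2.2) and (A.2) give $V_k(\hat t_k)\lesssim J_k(\hat t_k)$. If $\hat t_k>a$, this bound is immediate. The last claim follows from (A.2). When $\nu>8$, the same constants can be used for both $k$. ∎

**Proof of Theorem 3(a).** Condition on the coins and the data in $F_1$. By (2.1) and Lemma 1, $\sum_{F_2}\hat w_{i1}(b_i-\mu)$ has mean zero and variance $O\{V_1(\hat t_1)\}$. Chebyshev's inequality and Lemma 2 show that, with high probability,

$$|\hat\mu-\mu|\lesssim J_1(\hat t_1)^{-1/2}\le J_1(t_0)^{-1/2}. \tag{A.4}$$

For $i>K$ we have $t_0+s_i^2\le(1+C_0)v_i$. Thus $J_k(t_0)\gtrsim I_k^{(K)}$, which finishes the proof. ∎

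**Proof of Theorem 1(a).** Write $t=\hat t_2$, $w_i=\hat w_{i2}$ and $\delta=\hat\mu-\mu$. With sums over $F_2$,

$$\hat a-a=\frac{\sum w_i\{(b_i-\mu)(b_i'-\mu)-a\}}{\sum w_i}-\delta\,\frac{\sum w_i(b_i+b_i'-2\mu)}{\sum w_i}+\delta^2. \tag{A.5}$$

Condition as before. The first numerator has mean zero by (2.1). Its variance is $O\{V_2(t)\}$ by (C1) and Lemma 1 with $r=4$. By Lemma 2, the first term is $O\{J_2(t_0)^{-1/2}\}$ with high probability.

Considering $s_i^2\le t_0$ and $s_i^2>t_0$ separately gives $v_i^{1/2}\lesssim t_0^{1/2}+v_i(t_0+s_i^2)^{-1/2}$. By Lemma 1 and the Cauchy–Schwarz inequality, the conditional absolute mean of the second numerator is at most a constant times

$$\sum_iv_i^{1/2}(t+s_i^2)^{-2}\lesssim t_0^{1/2}J_2(t)+\{V_2(t)J_1(t_0)\}^{1/2}.$$

By Markov's inequality, (A.4) and Lemma 2, the last two terms of (A.5) are with high probability at most a constant times

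$$\{t_0/J_1(t_0)\}^{1/2}+J_2(t_0)^{-1/2}+J_1(t_0)^{-1}.$$

Finally, $t_0J_2(t_0)\le J_1(t_0)$ and $J_2(t_0)\le J_1(t_0)^2$. Hence $|\hat a-a|\lesssim J_2(t_0)^{-1/2}\lesssim(I_2^{(K)})^{-1/2}$. ∎

**Proof of Theorem 2(a).** It suffices to treat one $l$ with error probability $\alpha/q$. We may assume $m\ge K_2$. Otherwise nothing is selected, and $a^2I_2\le m<K$ once $K\ge K_2$.

Put $N(t)=t^2J_2(t)$, which is increasing, and $\delta=\mu-u$. By Lemmas 1 and A.1, with high probability and for all $t$,

$$c\{N(t)-K_0\}\le\hat N(t)\le CN(t),\qquad \sum_{F_2}\frac{t^2}{(t+s_i^2)^2}\ge c\{N(t)-K_0\}. \tag{A.6}$$

Apply Theorem 3(a) within $F_1$. With high probability, the subjects that its bound omits lie in an initial segment of bounded length of the full ordering. Lemma A.1(a), applied to the coins after that segment, then gives $\delta^2\lesssim1/I_1^{(K')}$ for a constant $K'$.

Call $t$ *eligible* if $t\ge a$ and $N(t)\ge2K'$. Since $tJ_1(t)\ge N(t)$, every eligible $t$ satisfies $I_1^{(K')}\ge J_1(t)-K'/t\ge J_1(t)/2$. Hence

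$$\delta^2\lesssim1/J_1(t)\le t. \tag{A.7}$$

From now on, condition on the coins and the data in $F_1$, and let $t$ be eligible.

*The signal.* Let $g_i(x)=E(W_i\mid\theta_i-u=x)$. We have $\Psi'\ge-1$ almost everywhere and $\Psi'=1$ on $(-1,1)$. Jensen's inequality and Lemma 1 with $r=5/2$ give

$$g_i'(x)\ge E\rho_i^{-4}-\frac2BE\{|x+e_i'|\rho_i^{-5}\}\ge\frac{1}{(t+s_i^2)^2}\Big\{c-\frac{C(|x|+s_i)}{B(t+s_i^2)^{1/2}}\Big\}.$$

Write $\gamma=\gamma_{il}$. By (A.7), $E|\gamma|^3\lesssim a^{3/2}$ and $a\le t$, we can fix $B$ so large that

$$E[\gamma\{g_i(\gamma+\delta)-g_i(\delta)\}]\ge ca(t+s_i^2)^{-2}. \tag{A.8}$$

*The noise.* Since $W_i=0$ unless $|b_i'-u|\le2B\rho_i$, we have $W_i^2\lesssim\{t+R_i+(b_i'-u)^2\}^{-3}$. As $\nu+1>6$, Lemma 1 gives $E(W_i^2\mid\theta_i)\lesssim(t+s_i^2)^{-3}$.

Given $\theta_i$, the variables $b_i$ and $W_i$ are independent. So $E\{(b_i-u)W_i\}$ equals the left side of (A.8) plus $\delta Eg_i(\gamma+\delta)$. The contribution of these last terms to $ET(t)$ is at most a constant times

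$$t|\delta|\sum_i(t+s_i^2)^{-3/2}\le t|\delta|\{J_1(t)J_2(t)\}^{1/2}\lesssim N(t)^{1/2}. \tag{A.9}$$

The same conditional independence gives

$$\operatorname{var}T(t)\lesssim t^2\sum_i(a+s_i^2+\delta^2)(t+s_i^2)^{-3}. \tag{A.10}$$

*False selection.* Let $a=0$ and take $K_2$ large. By (A.6) and (A.9), selection at scale $t$ requires $N(t)\ge cK_2$, so that $t$ is eligible, and $T(t)-ET(t)\ge cN(t)^{3/4}$. A termwise comparison gives

$$t^2\sum_is_i^2(t+s_i^2)^{-3}\lesssim N(t)-N(t/2).$$

By Chebyshev's inequality, the probability that such a deviation occurs at some scale is at most a constant times

$$\sum_{t:\,N(t)\ge cK_2}\Big\{\frac{N(t)-N(t/2)}{N(t)^{3/2}}+\frac{\delta^2}{tN(t)^{1/2}}\Big\}\lesssim K_2^{-1/2}.$$

For the first part, compare with $\int x^{-3/2}dx$ and use $N(t/2)\ge N(t)/4$. For the second, use (A.7) at the smallest scale in the sum and add a geometric series. Fix $K_2$ to make the bound small.

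*Detection.* Suppose $a^2I_2\ge K$, and take the dyadic $t\in[a,2a)$. Then $N(t)\ge N(a)\ge K$, so $t$ is eligible for large $K$. By (A.6) and (A.8)–(A.10),

$$ET(t)\ge cN(t),\qquad \operatorname{var}T(t)\lesssim N(t),\qquad K_2\le\hat N(t)\lesssim N(t).$$

Chebyshev's inequality bounds the remaining probability of missing $l$ by $C/K$. ∎

For the lower bounds, let $\phi$ denote a standard normal density in the relevant dimension. Call a signed measure on $\mathbb R^n$ *imitable* if it equals $\Lambda(Q_+-Q_-)$ for some $\Lambda\ge0$, where $Q_\pm$ are mixtures of product laws whose factors satisfy (C2) and have densities at most $2\phi$. Imitable measures form a vector space. The next lemma is a constructive counterpart of the description, in Hoeffding (1977), of unbiased estimators of zero under moment constraints.

**Lemma A.2.** *Let $M=\int\bigotimes_{j=1}^nf_{j,x}\,\lambda(dx)$ have total mass zero, where $\lambda$ is a finite signed measure. Suppose the $f_{j,x}$ are uniformly bounded, vanish outside a fixed compact set, and satisfy $\int yf_{j,x}(y)\,dy=0$. Then $M$ is imitable. If $M$ is permutation invariant, each product law can be taken to have identical factors.*

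**Proof.** For all small $\epsilon\ge0$, uniformly in $j$ and $x$, the normalized version of $\phi+\epsilon f_{j,x}$ is a density that satisfies (C2) and is at most $2\phi$. The product $\bigotimes_j(\phi+\epsilon f_{j,x})$ is a polynomial in $\epsilon$ whose $n$th coefficient is $\bigotimes_jf_{j,x}$. An $n$th finite difference therefore expresses $\bigotimes_jf_{j,x}$ as a linear combination of $n+1$ permitted product densities, with bounded coefficients.

Integrate over $\lambda$ and collect the positive and negative parts. Their masses agree because $M$ has mass zero.

For the last claim, first symmetrize the integrand. By polarization, a symmetrized product is a linear combination of the powers $(\sum_j\pm f_{j,x})^{\otimes n}$, to which the same argument applies. ∎

**Proof of Theorems 1(b), 2(b) and 3(b).** Take $k=1$ for the fixed effect and $k=2$ otherwise. Let $z$ be the $l$th column of $Z$, and drop the subscript on $\mathcal N_i$ and $\Pi_i$. For a signed measure $D$ on $\mathbb R^n$, let $\bar D$ be the density of its image under $\Pi$, and put

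$$|D|_1=\int|\bar D|,\qquad |D|_\infty=\sup\frac{|\bar D|}{\phi},\qquad \|D\|^2=\int\frac{\bar D^2}{\phi}.$$

Constants may now depend on $Z$, but not on the integer $L$ below.

*Step 1: a base population.* Let $g_0\le2$ be a smooth symmetric density supported on $[-1/2,1/2]$, and let $g=g_0*g_0$. Let $E_\omega$ be the law of $\omega$ times $n$ independent draws from $g$. Define $E_\omega'$ likewise from $g_0$, so that $E_\omega=E_\omega'*E_\omega'$. Put

$$\mathcal E=\pi_0N(0,I_n)+\sum_{r=1}^L\pi_rE_{2^{-r}},\qquad \pi_r=L^{-1/2}4^{-kr}\quad(r\ge1),$$

where $\pi_0=1-\sum_{r\ge1}\pi_r\ge2/3$. Hiding precise units among noisy ones is a device used by Chierichetti et al. (2014) and Liang and Yuan (2020).

Let $H$ be the law of $xz$ with $x$ uniform on $[0,1]$. The first-order change in the data caused by our perturbation of the random effect will be $\mathcal K\mathcal E$, where

$$\mathcal KD=H*D-D\quad\text{(estimation)},\qquad \mathcal KD=\tfrac12\partial_z^2D\quad\text{(selection)}.$$

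*Step 2: most of this change is imitable.* Let $S_j$ be convolution with $g$ in coordinate $j$. For $A\subset\{1,\ldots,n\}$, put

$$\Gamma_A=\prod_{j\in A}S_j\prod_{j\notin A}(1-S_j).$$

These operators sum to the identity. Applied to a compactly supported function of coordinate $j$, the operator $1-S_j$ produces a function with zero mass and zero first moment.

We claim that if $|A|<q$ and $\lambda$ is a compactly supported finite signed measure, then $\Gamma_A(\lambda*E_\omega')$ has the same image under $\Pi$ as an imitable measure.

To see this, enlarge $A$ to a set $A'$ of size $q-1$, and absorb into $\lambda$ the operators acting on coordinates in $A'$. By general position, there is a projection along $\mathcal N$ onto $\{y:y_{A'}=0\}$. Replace $\lambda$ by its image under this projection. The image of the convolution under $\Pi$ does not change.

The resulting measure is an integral of products. For $j\in A'$, the factor is $g_0$ rescaled by $\omega$ and not shifted. For $j\notin A'$, it is $1-S_j$ applied to a shift of that density. Every factor has zero first moment, and the total mass is zero. Lemma A.2 proves the claim.

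For estimation, define

$$D_\omega=\sum_{|A|\ge q}\Gamma_A(H*E_\omega)-E_1 .$$

Then $\mathcal KE_\omega-D_\omega=\sum_{|A|<q}\Gamma_A(H*E_\omega)+(E_1-E_\omega)$. The claim covers the sum, and Lemma A.2 covers $E_1-E_\omega$.

For selection, let $z(A)$ be $z$ with its entries in $A$ set to zero, and define

$$D_\omega=\tfrac12\sum_{|A|\ge q}(\partial_z^2-\partial_{z(A)}^2)\Gamma_AE_\omega .$$

Then

$$\mathcal KE_\omega-D_\omega=\tfrac12\sum_{|A|<q}\Gamma_A\partial_z^2E_\omega+\tfrac12\sum_{|A|\ge q}\Gamma_A\partial_{z(A)}^2E_\omega .$$

The claim covers the first sum, with $\lambda=\partial_z^2E'_\omega$. The second sum has mass zero and is a finite combination of products. Their factors are symmetric densities for $j\in A$ and lie in the range of $1-S_j$ for $j\notin A$. So Lemma A.2 covers it too.

In both problems, therefore, $\mathcal K\mathcal E$ has the same image under $\Pi$ as

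$$\Lambda(Q_+-Q_-)+D,\qquad D=\pi_0\mathcal KN(0,I_n)+\sum_{r=1}^L\pi_rD_{2^{-r}}. \tag{A.11}$$

Here $\Lambda$ and $Q_\pm$ may depend on $L$. If $Z=1_n$, then $\Pi$ is the identity and $\mathcal K\mathcal E-D$ is permutation invariant, so $Q_\pm$ can be taken to be mixtures of iid laws.

*Step 3: the remainder is bounded.* We use a volume bound. Suppose a bounded random vector has a bounded density on a subspace of codimension $d$ in $\mathcal N^\perp$. Add $\omega\le1$ times an independent bounded vector with a bounded density on $\mathcal N^\perp$. The sum then has density $O(\omega^{-d})$ and lies in a fixed compact set. Further convolution with a fixed compactly supported finite measure preserves these properties.

For estimation, a term with $|A|\ge q$ is smoothed at unit scale along $z$ and along the coordinates in $A$. By general position, these directions together with $\mathcal N$ span a subspace of codimension at most $(n-2q)_+\le4k$. Thus

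$$|D_\omega|_1\le C,\qquad |D_\omega|_\infty\le C\omega^{-4k}. \tag{A.12}$$

For selection, $\partial_z^2-\partial_{z(A)}^2$ is a combination of operators $\partial_j\partial_{j'}$ with $j\in A$. Put $\partial_j$ on the kernel of $S_j$, at bounded cost. Put $\partial_{j'}$ on $E_\omega$, at cost $O(\omega^{-1})$. Now take absolute values of all kernels and apply the volume bound. The coordinates in $A$ together with $\mathcal N$ span a subspace of codimension at most $(n-2q+1)_+\le6$. Thus

$$|D_\omega|_1\le C\omega^{-1},\qquad |D_\omega|_\infty\le C\omega^{-7}. \tag{A.13}$$

Under either (A.12) or (A.13), summing the inner geometric series gives

$$\Big\|\sum_{r=1}^L\pi_rD_{2^{-r}}\Big\|^2\le2\sum_{r=1}^L\pi_r|D_{2^{-r}}|_\infty\sum_{r'\ge r}\pi_{r'}|D_{2^{-r'}}|_1\le\sum_{r=1}^L\frac CL=C. \tag{A.14}$$

Also $\|\mathcal KN(0,I_n)\|<\infty$. Hence $\|D\|\le C$, uniformly in $L$.

*Step 4: two hypotheses.* Fix $L$ and let $p\to0$. Draw each subject's scale and error laws independently, so that its error vector has marginal law

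$$\mathcal E+p\Lambda(Q_+-\mathcal E)\ \text{ under hypothesis 0},\qquad \mathcal E+p\Lambda(Q_--\mathcal E)\ \text{ under hypothesis 1}.$$

Subjects drawn from $Q_\pm$ or from the normal component have $\omega_i=1$.

Let $\theta_i=\theta_i^0$ under hypothesis 0 and $\theta_i=\theta_i^0+\theta_i^1$ under hypothesis 1, with independent summands chosen as follows.

- For estimation, $\theta_i^0\sim N(0,4^{-L})$. The variable $\theta_i^1$ is uniform on $[0,1]$ with probability $p$, and is zero otherwise.
- For selection, $\theta_i^0=0$, and $\theta_i^1=\pm p^{1/2}$ with equal probabilities.

Condition (C1) holds for small $p$, so every realization of the scales and error laws gives a configuration.

Adding $\theta_i^0z$ cannot increase distances, so we omit it when comparing the one-subject laws $P_0$ and $P_1$. Convolution with the law of $\theta_i^1z$ changes $\mathcal E$ by $p\mathcal K\mathcal E+o(p)$ in the norm $\|\cdot\|$. This is exact for estimation and follows from Taylor's formula for selection. The same convolution changes $Q_--\mathcal E$ by $o(1)$. For selection this uses continuity of translation, which applies because the density is bounded by a multiple of $\phi$. By (A.11),

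$$\|P_1-P_0-pD\|=o(p).$$

Since $\bar P_0\ge\phi/2$ for small $p$, we get $\chi^2(\bar P_1\|\bar P_0)\le Cp^2$. Take $p=c_*m^{-1/2}$, with $c_*$ small and independent of $L$. By the reduction at the start of the Appendix, the two laws of the full data can be made to differ by at most $1/4$ in total variation for all large $m$. Every test between them then has error probabilities summing to at least $3/4$.

*Step 5: comparison with the benchmark.* In each problem the target parameter differs by at least $p/4$ between the hypotheses. For any fixed $K$, the law of large numbers gives, under both hypotheses and with probability tending to one,

$$I_k^{(K)}\ge cm\sum_{r=1}^L\pi_r4^{kr}=cmL^{1/2}.$$

Thus $p^2I_k^{(K)}\ge c\,c_*^2L^{1/2}$, which is as large as we wish. A procedure satisfying the asserted bound with probability at least $3/4$ for every configuration would, for large $L$, give a test whose errors sum to at most $1/2+o(1)$. This contradicts Step 4. ∎

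**Proof of Theorem 4.** Compute $b_i$ and $R_i$ from all $n$ rows, and set $\nu=n-q$. They are independent, and $R_i/s_i^2\sim\chi^2_\nu$. The proofs of Lemma 2 and Theorem 3(a) apply unchanged.

For the variance component, let $t=\hat t_2$ and $\tilde w_i=\{\nu t+(\nu-4)R_i\}/(t+R_i)^3$. This weight lies between $(\nu-4)\hat w_{i2}$ and $\nu\hat w_{i2}$. Use

$$\tilde a=\frac{\sum_{F_2}\{\tilde w_i(b_i-\hat\mu)^2-R_i(t+R_i)^{-2}\}}{\sum_{F_2}\tilde w_i}.$$

The chi-square integration-by-parts identity is $E\{R_if(R_i)\}=s_i^2E\{\nu f(R_i)+2R_if'(R_i)\}$. With $f(x)=(t+x)^{-2}$, it shows that

$$\tilde w_i\{(b_i-\mu)^2-a\}-R_i(t+R_i)^{-2}$$

has conditional mean zero. For $\nu\ge9$ its second moment is $O\{v_i^2(t+s_i^2)^{-4}\}$. The proof of Theorem 1(a) now applies, with this summand in the first numerator of (A.5) and with $b_i'=b_i$.

For the lower bounds, suppose $n-q\le4k$. Take $E_\omega=N(0,\omega^2I_n)$, and use the error mixture $\mathcal E$ under both hypotheses. Then $P_1-P_0=p(H*\mathcal E-\mathcal E)$ and $\bar P_0\ge2\phi/3$, so

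$$\chi^2(\bar P_1\|\bar P_0)\le\tfrac32p^2\|H*\mathcal E\|^2 .$$

For $\omega\le1/2$, $x\in[0,1]$ and $y\in\mathcal N^\perp$,

$$\exp\Big(-\frac{|y-x\Pi z|^2}{2\omega^2}\Big)\le C\phi(y)\exp\Big(-\frac{|y-x\Pi z|^2}{4\omega^2}\Big).$$

The space $\mathcal N^\perp$ has dimension $n-q+1$, and $\Pi z\ne0$. Integrating over $x$ therefore gives $|H*E_\omega|_\infty\le C\omega^{-(n-q)}$, while $|H*E_\omega|_1=1$. So (A.12) and (A.14) hold with $H*E_\omega$ in place of $D_\omega$, and $\|H*\mathcal E\|\le C$ uniformly in $L$. The choice of $p$ in Step 4 and the comparison in Step 5 finish the proof. ∎
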